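\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cB{{\mathcal B}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\P{{\rm P}}
\def\E{{\rm E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{ReLU Networks with a Given Number of Units:\\ Exact VC Dimension, Accuracy, and Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Growth-function bounds show that a small network approximates a random classifier no better than a single fixed function does. They do not say where this regime ends or what follows it. We answer both questions, to leading order, for ReLU networks with $U$ units and no restriction on depth or connections. With $d$ inputs, their VC dimension is $(1+o(1))(U^3/6+dU^2/2)$. Suppose that $d=o(U)$ and that the ratio of the largest to the smallest distance in the data set is $2^{o(U)}$. Then the approximation error under a simply described product prior concentrates at Shannon's distortion for a code of $U^3/6$ bits. In particular, $(1+o(1))(6m)^{1/3}$ units suffice for every classifier on $m$ such points and are needed for almost all of them. The optimal error of learning from $n=2^{o(U)}$ examples is $(1+o(1))\min\{1/2,U^3/(12n)\}$. The cubic law breaks down when the ratio of distances passes $2^{U}$. For arbitrary data sets we find a second exact law: all classifiers can be computed up to $(1+o(1))U^2$ points, almost all up to $(3/2+o(1))U^2$ points, and beyond that the error follows an explicit polygonal curve.
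\end{abstract}

\section{Introduction}

The input-output (I/O) functions of a network have to come close to the classifiers that occur in an application, and there have to be few enough of them for learning to be possible. K\r{u}rkov\'a and Sanguineti \cite{ks} related both demands to the growth function. They considered classifiers drawn from a product prior on $m$ points. When the growth function is subexponential in $m$, they showed that the approximation error concentrates around the mean error of the best single I/O function. This describes networks that are too small to profit from seeing the labels. It leaves open how many units are needed before the error begins to fall, how it falls, and what this costs in training examples.

We settle these questions for ReLU networks whose size is measured by the number $U$ of units, with depth and connections left free. In low input dimension, the single number $U^3/6$ answers all of them. It is the VC dimension, the number of labels that can be stored, the number of bits available for approximation, and the sample size at which learning starts. The results on storage and approximation hold on every data set that is not exponentially badly separated. On the worst data sets only the number of parameters matters, and we determine the accuracy there as well.

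Bartlett et al.\ \cite{bhlm} proved that the VC dimension of ReLU networks with $W$ parameters and $U$ units is $O(WU)$, and that this order is attained. Any $m$ labels can be stored with $O(\sqrt m)$ units \cite{huang,ysj}. For separated data, depth reduces the number of parameters to $\sqrt m$, up to logarithmic factors \cite{park,vys,yy}, but these constructions still use about $\sqrt m$ units or more. Without separation, $\Omega(m)$ parameters are needed \cite{sontag,siegel}. Capacities of threshold networks were estimated up to constant factors in \cite{bv}. Our results are closest in kind to the asymptotically exact theorems of circuit complexity, such as Lupanov's theorem for threshold circuits \cite{lupanov} and Pippenger's rate-distortion theorem for Boolean circuits \cite{pipp}.

The order $U^3$ alone can be reached by placing the bit extractor of \cite{bmm} behind a wide table. That design divides the units between storing and reading. The upper bound is met only if almost every weight stores as many bits as there are units after it, so almost every unit must do both jobs. We achieve this by writing the data into small perturbations of the weights of one long folding chain. To handle general data sets, we use each weight as the index of a random code, so that the positions of the points need not be stored. This is the principle of retrieval data structures \cite{dp}.

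Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:vc} determines the VC dimension. Section~\ref{sec:prob} constructs random codes from I/O functions, and Section~\ref{sec:acc} applies them to approximation and learning. Section~\ref{sec:arb} treats arbitrary data sets, and Section~\ref{sec:disc} discusses the results and their limits.

\section{Preliminaries}
\label{sec:prel}

Logarithms are to base $2$, $H_2$ is the binary entropy, and $[\,\cdot\,]$ is the indicator of a statement. We set $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise. Asymptotic notation refers to $U\to\infty$.

For $X\subset\bR^d$ with $m$ points, $\cB(X)$ denotes the set of classifiers $f:X\to\{-1,1\}$. The {\em approximation error} of $f$ by a class $\cH$ is
$$\err(f,\cH):=\min_{h\in\cH}\frac1m\sum_{x\in X}[f(x)\ne h(x)].$$
The squared normalized $l_2$-distance used in \cite{ks} equals $4\err(f,\cH)$. The {\em aspect ratio} $\Delta(X)$ is the largest distance between points of $X$ divided by the smallest nonzero one. The {\em growth function} $\Pi_\cH(m)$ is the largest number of classifiers that $\cH$ induces on $m$ points. A set is {\em shattered} if all classifiers on it are induced, and the {\em VC dimension} $d_V(\cH)$ is the largest size of such a set.

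A {\em ReLU network with $U$ units} computes
$$z_k=\rho\Bigl(v_k\cdot x+\sum_{l<k}w_{lk}z_l+b_k\Bigr),\qquad k=1,\dots,U,$$
where $\rho(t)=\max(0,t)$. Every feedforward ReLU network with $U$ hidden units has this form. A {\em read-out} is an affine function of $x,z_1,\dots,z_U$. We denote by $\cH_{U,d}$ the set of signs of read-outs of all such networks on $\bR^d$.

Our constructions append units to a network and only have to work on a given finite set. We say that a function {\em costs $k$ units} if, after $k$ units are appended, it agrees on that set with a read-out. The following devices are standard; see \cite{bmm,huang,vys}.

\begin{proposition}\label{pr:ops}
Let $v$ be a read-out on a finite set.

(i) Each of $[v>0]$ and $[v\ge0]$ costs two units. If $a$ is a $\{0,1\}$-valued read-out, then $av$ costs one unit.

(ii) If $0\le v<2^s$, the binary digits of $\lfloor v\rfloor$ cost $2s$ units together.

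(iii) If $v$ takes at most $R$ values, then $2R$ units make all functions of $v$ read-outs.

(iv) If $\phi$ is a step function with at most $R$ pieces, then $\phi(v)$ costs $O(\sqrt R)$ units.

(v) If $\phi$ has at most $U^2$ pieces, and $v$ and $\phi(v)$ are integers in $[0,U^9]$, then $\phi(v)$ costs $O(U^{3/4})$ units.
\end{proposition}

\begin{proof}
For small $\varepsilon$ and large $M$ we have $[v>0]=(\rho(v)-\rho(v-\varepsilon))/\varepsilon$ and $av=\rho(v+M(2a-1))-Ma$. This gives (i). For (ii), test and subtract the powers of two in decreasing order. For (iii), compare $v$ with each of its values.

For (iv), we may assume that each piece is closed on the left and starts at a value of $v$. Group the pieces into at most $\lceil\sqrt R\rceil$ runs of $\lceil\sqrt R\rceil$ consecutive pieces, repeating the last piece if necessary. By (i), we make the indicators of the runs read-outs. The left end $t_r$ and the value $u_r$ of the $r$-th piece of the run containing $v$ are then read-outs too, and
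\begin{equation}\label{eq:step}
\phi(v)=u_1+\sum_{r\ge2}[v\ge t_r](u_r-u_{r-1}).
\end{equation}
For (v), use runs of $\lceil\sqrt U\rceil$ pieces. Write all $t_r$ and $u_r$ of a run as one integer with $O(\sqrt U\log U)$ binary digits. Fetch this integer by (iv), unpack it by (ii), and apply (\ref{eq:step}).
\end{proof}

We also use folding, as in \cite{telg}, with one unit per fold. If $0\le y\le2t$, then $y-2\rho(y-t)=\dist(y,2t\bZ)\in[0,t]$. By induction, for $y_1\in[0,2t]$ and $D\ge1$,
\begin{equation}\label{eq:fold}
y_{r+1}=y_r-2\rho(y_r-2^{1-r}t)\ \ (1\le r\le D)\quad\Longrightarrow\quad y_{D+1}=\dist(y_1,2^{2-D}t\bZ).
\end{equation}
We write $T(u):=\dist(u,2\bZ)$.

\section{Growth function and VC dimension}
\label{sec:vc}

By Warren's bound \cite[Theorem 8.3]{ab}, $M$ polynomials of degree at most $k$ in $W\le M$ variables have at most $2(2eMk/W)^W$ sign vectors. This bound is usually applied either layer by layer or to the whole network at once \cite{gj,bhlm}. We apply it to groups of units of intermediate size. Let
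$$C(U,d):=\frac{U^3}6+\frac{dU^2}2 .$$
We regard the output as unit $U+1$. The first $k$ units have $W_k:=\sum_{l\le k}(d+l)$ parameters.

\begin{proposition}\label{pr:growth}
Let $m\ge W_{U+1}$ and $\Lambda=\log(4e(U+1)m/d)$. For every integer $s$ with $1\le s\le U$,
$$\log\Pi_{\cH_{U,d}}(m)\le\bigl(1+O(s/U+\Lambda/s)\bigr)\,C(U,d).$$
In particular, $\log\Pi_{\cH_{U,d}}(m)\le(1+o(1))C(U,d)$ for all $m\le d\,2^{o(U)}$.
\end{proposition}

\begin{proof}
Fix $m$ points. The state of a unit at a point is the sign of its net input. Split the $U+1$ units into consecutive groups of $s$ units, the last group possibly smaller.

Suppose that the states of all earlier groups are fixed at all points, and consider a group ending with unit $k$. At each point, its net inputs are among at most $2^s$ polynomials, one for each unit and each choice of states of the preceding units of the group. These polynomials have degree at most $U+1$ in $W_k$ variables, and their signs determine the states in the group. By Warren's bound, and since $W_k\ge d$, the group has at most $2^{W_k(s+\Lambda)}$ patterns of states.

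For every group but the last two, $sW_k$ is at most the sum of $W_l$ over the units $l$ of the next group. There are at most $3U/s$ groups. Hence
$$\log\Pi_{\cH_{U,d}}(m)\le\sum_{l\le U+1}W_l+\Bigl(2s+\frac{3U\Lambda}s\Bigr)W_{U+1}.$$
The sum equals $d\binom{U+2}2+\binom{U+3}3=(1+O(1/U))C(U,d)$, and $W_{U+1}=O(C(U,d)/U)$. For the last claim, take $s=\lceil\sqrt{U\Lambda}\rceil$ and use monotonicity in $m$.
\end{proof}

The sum $\sum_lW_l$ charges each parameter one bit for every later unit. We now build a network that stores this much.

Fix an integer $b\ge3$. Split $\{1,\dots,b^2\}$ into consecutive blocks $B_1,\dots,B_b$ of size $b$, and let $\bar k\in\{1,\dots,b\}$ be the position of $k$ in its block. Let $B_0$ be a possibly empty set of further indices. They precede all the others and have position $1$. A {\em cell} is a pair $c=(i,j)\in B_I\times B_J$ with $0\le I<J<b$. Its {\em address} is $(I,J,\bar i,\bar j)$, and its {\em depth} is $D_c:=b(b-J)$. Thus $b\le D_c\le b^2$ and
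\begin{equation}\label{eq:sum}
\sum_cD_c=b^3\binom b3+|B_0|\,b^2\binom b2 .
\end{equation}

\begin{proposition}\label{pr:mem}
Let each point $x$ of a finite set be assigned a cell $c=(i,j)$ and numbers $\xi,q\in[0,1]$. Suppose that $\xi$, $q$, and the four entries of the address are read-outs. For $l\in B_0$, suppose that $z_l:=[i=l]\xi$ is a read-out. Let $\theta_c\in[0,1]$ be constants such that $T(2^{D_c}\theta_c\xi)\ne q$ at every point. Then $b^2+O(b)$ further units give a read-out whose sign at every point is
$$\sgn\bigl(q-T(2^{D_c}\theta_c\,\xi)\bigr).$$
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:ops}, $O(b)$ units make all functions of any one of $I,J,\bar i,\bar j$ read-outs. With $7b$ more units, we obtain for all $K\in\{1,\dots,b\}$ the products of $[I=K]$ with $\xi,\bar i,\bar i^2$, and the products of $[J=K]$ with $\xi,q,\bar j,\bar j^2$. Let $0<\eta<1$. For $k\in B_K$ with $K\ge1$, the function
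\begin{align*}
a_k:={}&[I=K]\bigl(\xi-(\bar k-\bar i)^2\bigr)+2[J=K]\bigl(\xi-(\bar k-\bar j)^2\bigr)\\
&+[J<K]\bigl(2\xi+\eta^J(2-2^{Jb+1-k})\bigr)
\end{align*}
is therefore a read-out. Put $\theta_{lk}=0$ if $(l,k)$ is not a cell, and append the $b^2$ units
$$z_k:=\rho\Bigl(a_k+\sum_{l<k}(-2+\eta^K\theta_{lk})z_l\Bigr),\qquad k\in B_K,\ K\ge1.$$
Here and below, sums over $l$ run over $B_0\cup\dots\cup B_b$.

Fix a point. All weights in the sum are negative, so $0\le z_k\le\rho(a_k)\le4$. If $1\le k\le Jb$ and $k\notin\{i,j\}$, then $a_k\le0$ and hence $z_k=0$. It follows that $z_i=\xi$ and $z_j=\eta^J\theta_c\xi$.

The remaining $D=D_c$ units fold this value. Write $z_{Jb+r}=\eta^J\zeta_r$ and
$$y_r:=2-2\theta_c\xi-2\sum_{s<r}\zeta_s .$$
These units lie in blocks $K>J$, so
$$\zeta_r=\rho\bigl(y_r-2^{1-r}+O(b^2\eta)\bigr).$$
As $\eta\to0$, the numbers $y_r$ converge to the solution of (\ref{eq:fold}) with $t=1$. Therefore
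$$y_{D+1}\to\dist(2\theta_c\xi,2^{2-D}\bZ)=2^{1-D}T(2^D\theta_c\xi).$$
Since $D$ depends only on $J$, the function
$$\eta^J2^{1-D}q-2\xi-2\eta^J+2\sum_lz_l=\eta^J\bigl(2^{1-D}q-y_{D+1}\bigr)$$
is a read-out. For small $\eta$, it has the required sign at all of the finitely many points.
\end{proof}

\begin{theorem}\label{th:vc}
Uniformly in $d\ge1$,
$$d_V(\cH_{U,d})=\Bigl(1+O\bigl(\sqrt{\log U/U}\bigr)\Bigr)\Bigl(\frac{U^3}6+\frac{dU^2}2\Bigr).$$
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:growth} with $m=\lceil2C(U,d)\rceil$ and $s=\lceil\sqrt{U\log U}\rceil$. Then $\Lambda=O(\log U)$ and $\log\Pi_{\cH_{U,d}}(m)<m$. Hence $d_V<m$, and so $d_V\le\log\Pi_{\cH_{U,d}}(m)$. This is the upper bound.

For the lower bound, let $B_0$ index the last $d-1$ input coordinates, and let $q=1/2$. For each cell $c=(i,j)$ and each $\xi\in\{2^{-1},\dots,2^{-D_c}\}$, we define one point. Its first coordinate is $\xi$ plus the integer obtained by concatenating the entries of the address, written in binary with a fixed length. Its coordinate $l\in B_0$ is $[i=l]\xi$. These points are distinct. By Proposition~\ref{pr:ops}(ii), their addresses and the values $\xi$ cost $O(\log b)$ units.

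Proposition~\ref{pr:mem} gives the points of the cell $c$ the labels $\sgn(1/2-T(2^s\theta_c))$, $0\le s<D_c$. The numbers $T(2^s\theta_c)$ are the iterates of $\theta_c$ under $u\mapsto T(2u)$. This map sends both $(0,1/2)$ and $(1/2,1)$ onto $(0,1)$, so a suitable $\theta_c$ produces any prescribed labels without ties. The points are thus shattered. We can take $b^2=U-O(\sqrt U)$, and (\ref{eq:sum}) counts the points.
\end{proof}

\section{Probabilistic framework for general data sets}
\label{sec:prob}

The points shattered above carry their own addresses. For a given data set, a table of all addresses would take more bits than the labels do. We therefore compute only the cell of each point and choose its multiplier $\xi$ at random. From now on $B_0=\emptyset$. For $q:X\to[0,1]$, let $Q$ be the product distribution under which $x$ has the label $1$ with probability $q(x)$. We use the same letter for its marginals.

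\begin{proposition}\label{pr:code}
There is a constant $A$ such that the following holds for large $U$. Let $X\subset\bR^d$ have $2\le m\le U^4$ points. Let $q:X\to[1/U,1-1/U]$ be a read-out of a network with $U_0$ units, and let $b$ satisfy
$$b\ge U^{1/3},\qquad b^2\le U-U_0-\log\Delta(X)-AU^{3/4}.$$
Then $X$ has an ordering with the following property. Split $X$ into consecutive, possibly empty segments $X_c$, one for each cell, with $|X_c|\le U^{1.1}$. Then there are finite sets $\Omega_c$ and a random family of classifiers $h_\omega\in\cH_{U,d}$, indexed by $\omega\in\prod_c\Omega_c$, such that:

(i) the restriction of $h_\omega$ to $X_c$ depends on $\omega$ only through $\omega_c$;

(ii) if $E\subset\cB(X_c)$ and $Q(E)\ge U^42^{-D_c}$, then the fraction $F_c(E)$ of $\omega_c\in\Omega_c$ for which this restriction lies in $E$ satisfies $\E\,(F_c(E)/Q(E)-1)^2=O(U^{-3})$;

(iii) if such a set $E_c$ is given for every cell, then some $h\in\cH_{U,d}$ has $h|_{X_c}\in E_c$ for all $c$.
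\end{proposition}

\begin{proof}
{\em Keys.} Scale $X$ so that its smallest distance is $1$, and fix $x_1\in X$. Let $v$ be a standard Gaussian vector, let $u$ be independent and uniform on $[0,2]$, and put $a(x)=v\cdot(x-x_1)+u$. Let $\gamma=1/(3m^2)$.

If $x\ne x'$ and $|T(a(x))-T(a(x'))|<\gamma$, then $a(x)+a(x')$ or $a(x)-a(x')$ lies within $\gamma$ of $2\bZ$. The sum is uniform modulo $2$. The difference is Gaussian with variance at least $1$, so its density modulo $2$ is at most $1/2+(2\pi)^{-1/2}<1$. The event thus has probability at most $3\gamma$, and the union over all pairs has probability below $1/2$. By Chebyshev's inequality, $\max_x|v\cdot(x-x_1)|>2m\Delta(X)$ with probability at most $1/4$. Fix $v,u$ avoiding both events.

The keys $\kappa(x):=\lfloor T(a(x))/\gamma\rfloor$ are then distinct integers in $[0,3U^8]$. Shift $a$ by an even integer and apply (\ref{eq:fold}) with $t$ a power of two. This shows that $\kappa$ costs $\log\Delta(X)+O(\log U)$ units. We order $X$ by $\kappa$. There are at most $U^2$ cells, so by Proposition~\ref{pr:ops}(v) and (ii) the address costs $O(U^{3/4})$ units.

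\medskip\noindent
{\em Multipliers.} We use a tabulation hash with private entries, in the spirit of \cite{asiegel}. Recall that for $R\ge2$ the interval $[R,2R]$ contains $\Omega(R/\log R)$ primes. Draw primes $\pi_1,\dots,\pi_{12}$ independently and uniformly from $[U^{3/2},2U^{3/2}]$. The difference of two distinct keys has at most five prime factors in this interval. Hence a given point shares its residue modulo $\pi_r$ with another point of its segment with probability $O(U^{-0.4}\log U)\le U^{-0.39}$. Since $mU^{-0.39\cdot12}<1$, we can fix the primes so that every point has, for some $r$, a residue that is unique within its segment.

Let $\Gamma_r(s)$, for $1\le r\le12$ and $0\le s<\pi_r$, be independent and uniform on $[0,1)$. Let $\xi(x)$ be the fractional part of $\sum_r\Gamma_r(\kappa(x)\bmod\pi_r)$. By Proposition~\ref{pr:ops}(ii) and (iv), $\xi$ costs $O(U^{3/4})$ units. Each point uses a table entry that no other point of its segment uses. Conditioning on all remaining entries shows that the values $\xi(x)$, $x\in X_c$, are independent and uniform.

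\medskip\noindent
{\em Codewords.} Let $\Omega_c$ be the set of primes in $[2^{D_c-2},2^{D_c-1}]$. Apply Proposition~\ref{pr:mem} with $\theta_c=2^{1-D_c}\omega_c$. Ties have probability zero, and we obtain
$$h_\omega(x)=\sgn\bigl(q(x)-T(2\omega_c\xi(x))\bigr),\qquad x\in X_c .$$
For large $A$, at most $U$ units have been used. This proves (i).

The label of $x$ is $1$ exactly when $\omega_c\xi(x)$ lies, modulo $1$, in a fixed arc of length $q(x)$. Hence each restriction has distribution $Q$. Let $\omega_c'\ne\omega_c$ be another prime in $\Omega_c$. Given $\omega_c\xi(x)$ modulo $1$, the number $\omega_c'\xi(x)$ is uniform on $\omega_c$ equally spaced points of the circle. It falls in an arc of length $\ell\ge1/U$ with probability at most $\ell+1/\omega_c\le\ell(1+U2^{2-D_c})$. So both restrictions lie in $E$ with probability at most $Q(E)^2(1+U2^{2-D_c})^{|X_c|}$. Therefore
$$\E\Bigl(\frac{F_c(E)}{Q(E)}-1\Bigr)^2\le\frac1{|\Omega_c|\,Q(E)}+(1+U2^{2-D_c})^{|X_c|}-1=O(U^{-3}),$$
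because $U^{1/3}\le D_c\le U$. This proves (ii). It also gives $\P[F_c(E_c)=0]=O(U^{-3})$, and a union bound over the cells proves (iii).
\end{proof}

\section{Exact accuracy and learnability}
\label{sec:acc}

We begin with exact representation.

\begin{theorem}\label{th:shatter}
There is a constant $A'$ such that, for every $d$, the class $\cH_{U,d}$ shatters every set $X\subset\bR^d$ with
$$2\le|X|\le\frac16\bigl(U-\log\Delta(X)-A'U^{3/4}\bigr)^3 .$$
\end{theorem}

\begin{proof}
For large $A'$, the hypothesis forces $U$ to be large and $V:=U-\log\Delta(X)-AU^{3/4}$ to be at least $U^{3/4}$. Apply Proposition~\ref{pr:code} with $q=1/2$ and $b=\lfloor\sqrt V\rfloor$. By (\ref{eq:sum}),
$$\sum_c\lfloor D_c-4\log U\rfloor\ge\frac16\bigl(V-O(\sqrt V)\bigr)^3\ge|X|.$$
So we can choose segments with $|X_c|\le D_c-4\log U$. Given $f\in\cB(X)$, use part (iii) with $E_c=\{f|_{X_c}\}$.
\end{proof}

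The Boolean cube $\{0,1\}^d$ has aspect ratio $\sqrt d$. Thus $(1+o(1))(6\cdot2^d)^{1/3}$ ReLU units compute every Boolean function of $d$ variables. By Proposition~\ref{pr:growth}, almost all Boolean functions need that many.

Now let the labels $f(x)$ be independent, with $\P[f(x)=1]=p(x)$, as in \cite{ks}. Put $\bar p=\min(p,1-p)$. Shannon's {\em distortion-rate function} of this prior \cite[Chapter 10]{ct} is
$$\delta_p(R):=\min\Bigl\{\frac1m\sum_x\delta_x\ :\ 0\le\delta_x\le\bar p(x),\ \ \sum_x\bigl(H_2(p(x))-H_2(\delta_x)\bigr)\le R\Bigr\}.$$
Since $H_2$ is concave, $\delta_p$ is convex and nonincreasing. For $R>0$, the minimum is attained at $\delta_x=\min(\beta,\bar p(x))$ with a common $\beta\in[0,1/2)$. We have $H_2(s)-H_2(t)\ge2(s-t)^2$ for $0\le t\le s\le1/2$. By the Cauchy--Schwarz inequality, $\delta_p(0)-\delta_p(R)\le\sqrt{R/2m}$. Convexity then gives
\begin{equation}\label{eq:cont}
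|\delta_p(R)-\delta_p(R')|\le\sqrt{|R-R'|/2m}.
\end{equation}

The prior has to be simple in some sense, since it could otherwise be concentrated on one incompressible classifier. We assume that a much smaller network computes $p$.

\begin{theorem}\label{th:approx}
Let $d=o(U)$, and let $X\subset\bR^d$ have $m$ points and $\log\Delta(X)=o(U)$. Let $p:X\to[0,1]$ be a read-out of a network with $o(U)$ units. Then
$$\E\err(f,\cH_{U,d})=\delta_p(U^3/6)+o(1).$$
For every $\lambda>0$, the error differs from its mean by more than $\lambda$ with probability at most $2e^{-2m\lambda^2}$.
\end{theorem}

\begin{proof}
Changing one label changes the error by at most $1/m$, so the last claim is McDiarmid's inequality \cite{mcd}. Put $C=U^3/6$. If $m\le C/2$, then $\delta_p(C)=0$, and the error vanishes by Theorem~\ref{th:shatter}. Assume $m>C/2$.

\medskip\noindent
{\em Lower bound.} Let $h_f$ be a best approximation of $f$ on $X$, and let $\delta_x$ be the smaller of $\P[f(x)\ne h_f(x)]$ and $\bar p(x)$. Write ${\rm I}$ for mutual information. By independence of the labels and Fano's inequality,
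$$\log\Pi_{\cH_{U,d}}(m)\ge{\rm I}(f;h_f)\ge\sum_x{\rm I}(f(x);h_f(x))\ge\sum_x\bigl(H_2(p(x))-H_2(\delta_x)\bigr).$$
By Proposition~\ref{pr:growth}, the left side is at most $(1+o(1))C$ if $m\le U^4$. If $m>U^4$, the choice $s=U$ bounds it by $O(U^3+U^2\log m)=o(m)$. In both cases it is at most $C+o(m)$, and (\ref{eq:cont}) gives the lower bound.

\medskip\noindent
{\em Upper bound.} Fix $\tau\in(0,1/4)$. If $C\le7\tau m$, the classifier $\sgn(p-1/2)$ has mean error $\delta_p(0)\le\delta_p(C)+2\sqrt\tau$. Otherwise $m\le U^4$ for large $U$. Let $\beta$ and $\delta_x$ be optimal for $R=C-7\tau m$, and put $r_x=H_2(p(x))-H_2(\delta_x)$.

Let $q^*$ be $(p-\beta)/(1-2\beta)$ truncated to $[0,1]$. We couple $f$ with a random $g\in\cB(X)$, independently at different points, so that $\P[g(x)=1]=q^*(x)$. If $\bar p(x)>\beta$, we obtain $f(x)$ by reversing $g(x)$ with probability $\beta$. Otherwise $g(x)$ is constant and equals the more probable label. In both cases $\P[f(x)\ne g(x)]=\delta_x$ and ${\rm I}(f(x);g(x))=r_x$.

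The function $q=(1-\tau)q^*+\tau/2$ costs two units. Set
$$\ell_x:=\log\frac{\P(g(x)\mid f(x))}{Q(g(x))}.$$
These variables are independent, and their variances are bounded in terms of $\tau$. Their means are at most $r_x-\log(1-\tau)\le r_x+2\tau$.

Apply Proposition~\ref{pr:code} with $b^2=(1-o(1))U$. Give $x$ the weight $r_x+5\tau\le3$. Fill the segments in turn, each as far as possible without exceeding the total weight $D_c-4\log U$. All points are placed, because their total weight is at most $C-2\tau m\le(1-\tau)C$, while $\sum_c(D_c-4\log U-3)=(1-o(1))C$. Every segment has at most $U/(5\tau)$ points. Every nonempty segment except the last has at least $b/4$ points.

For such a segment, let $E_c$ consist of the classifiers on $X_c$ that differ from $f$ in at most $\sum_{x\in X_c}(\delta_x+\tau)$ points. Let $G_c$ be the event that $g|_{X_c}\in E_c$ and $\sum_{x\in X_c}\ell_x\le\sum_{x\in X_c}(r_x+3\tau)$. By Chebyshev's inequality, $\P(G_c)=1-o(1)$, uniformly in $c$. Call $c$ {\em good} for $f$ if $\P(G_c\mid f)\ge1/2$. This also has probability $1-o(1)$. For a good cell, we sum $Q$ over the values of $g|_{X_c}$ for which $G_c$ holds, and obtain
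$$Q(E_c)\ge\tfrac12\,2^{-\sum_{x\in X_c}(r_x+3\tau)}\ge2^{-\sum_{x\in X_c}(r_x+5\tau)}\ge U^42^{-D_c}.$$
For all other cells, take $E_c=\cB(X_c)$. They contain $o(m)$ points on average. By Proposition~\ref{pr:code}(iii) and (\ref{eq:cont}), the mean error is at most
$$\delta_p(R)+\tau+o(1)\le\delta_p(C)+2\sqrt\tau+\tau+o(1).$$
Finally, let $\tau\to0$.
\end{proof}

The value $4\delta_p(0)$ is the mean $\mu_{\cH(X)}$ of \cite{ks}, so Theorem~\ref{th:approx} returns their conclusion when $U^3=o(m)$. For the uniform prior, the error is $H_2^{-1}(1-U^3/6m)+o(1)$ until it reaches zero at $U^3=6m$.

We turn to learning. A learning rule, possibly randomized, receives $n$ independent points from a distribution $\P_X$, labeled by some $h\in\cH$. It then predicts the label of a new point from $\P_X$. Let $\varepsilon_n(\cH)$ be the infimum over all rules of the supremum over $\P_X$ and $h$ of the probability of error.

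\begin{theorem}\label{th:learn}
If $d=o(U)$ and $\log n=o(U)$, then
$$\varepsilon_n(\cH_{U,d})=(1+o(1))\min\Bigl\{\frac12,\ \frac{U^3}{12n}\Bigr\}.$$
\end{theorem}

\begin{proof}
Tossing a coin gives the error $1/2$. For the other upper bound, we use the information-gain argument of \cite{hks}. Choose $k$ uniformly from $\{1,\dots,n\}$, and replace the $k$-th training point by the test point. Among the label sequences that $\cH_{U,d}$ induces on these $n$ points, keep those that agree with the first $k-1$ labels. Let $\phi_y$ be the fraction of them whose $k$-th label is $y$. Since $-\frac12\log\phi_1-\frac12\log\phi_{-1}\ge1$, we can randomize the prediction so that the error probability is at most $-\frac12\log\phi_y$ when the true label is $y$. The modified sequence of points has the same distribution for every $k$. For a fixed sequence and target, these bounds telescope to at most $\frac12\log\Pi_{\cH_{U,d}}(n)$. The error is thus at most $\log\Pi_{\cH_{U,d}}(n)/2n$, and Proposition~\ref{pr:growth} applies.

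For the lower bound, apply Proposition~\ref{pr:code} to equally spaced collinear points, with $q=1/2$, $b^2=(1-o(1))U$, and $\lfloor U^{1.1}\rfloor$ points in every segment. Set one cell aside, and let $S=(1-o(1))U^3/6$ be the total depth of the others. Fix $\tau\in(0,1)$ and put $\mu=\min\{1,(1-\tau)S/n\}$. Spread the mass $\mu D_c/S$ uniformly over each of their segments, and put the remaining mass on the segment set aside. The target is $h_\omega$ with $\omega$ uniform. The learner may know the random family.

Suppose that the test point lies in a segment $X_c$ that was not set aside. The number of training points in $X_c$ is binomial with mean at most $(1-\tau)D_c$, and $D_c\le U=o(|X_c|)$. So with probability $1-o(1)$, the test point is new, and together with these training points it forms a set $Y$ of at most $D_c-4\log U$ points. Apply Proposition~\ref{pr:code}(ii) to each labeling of $Y$. Given the family, the labels on $Y$ are uniformly distributed, up to a total variation distance with mean $O(U^{-3/2})$. By part (i), they are independent of the labels in other segments. Every rule therefore errs with probability at least $\mu(1/2-o(1))$. Let $\tau\to0$.
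\end{proof}

\section{Networks on arbitrary data sets}
\label{sec:arb}

Theorem~\ref{th:shatter} gives a capacity of order $U^3$ whenever $\log\Delta(X)\le(1-\varepsilon)U$. Siegel \cite{siegel} showed that exponentially small separation forces the number of parameters to be linear in the number of points. In terms of units, the change occurs at $\log\Delta(X)=U$.

\begin{proposition}\label{pr:sep}
For fixed $\varepsilon\in(0,1]$ and large $U$, some set $X\subset\bR^d$ with $O(U^2/\varepsilon)$ points and $\log\Delta(X)\le(1+\varepsilon)U$ is not shattered by $\cH_{U,d}$.
\end{proposition}

\begin{proof}
Restricting the networks to a line, we may assume $d=1$. Let $M=\lfloor2^{(1+\varepsilon)U-1}\rfloor$, and consider the pairs $\{2r-1,2r\}$, $1\le r\le M$. Each unit at most doubles the number of intervals on which the network is affine. Hence a classifier separates at most $2^{U+1}$ pairs. By Proposition~\ref{pr:growth} with $s=U$, there are $2^{O(U^3)}$ classifiers on these points. If we draw $k$ pairs independently, one classifier separates all of them with probability at most $2^{O(U^3)}(2^{U+1}/M)^k$. This is below $1$ for some $k=O(U^2/\varepsilon)$.
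\end{proof}

Without any separation, we can describe the guaranteed set of I/O functions itself. For $g\in\{-1,1\}^m$, let $\nu(g)$ be the largest number of disjoint pairs $\{r,r+1\}$ with $g_r\ne g_{r+1}$, and put $\cK_W:=\{g:\nu(g)\le W\}$. Part (i) below refines Sontag's dimension argument \cite{sontag}, which gives a set that is not shattered.

\begin{theorem}\label{th:arb}
There are integers $W^-,W^+=(1+o(1))U^2/2$, depending only on $U$, such that for all $d$ and $m$:

(i) some ordered set of $m$ points in $\bR^d$ has all classifiers induced by $\cH_{U,d}$ in $\cK_{W^+}$;

(ii) every set of $m$ points in $\bR^d$ can be ordered so that $\cH_{U,d}$ induces all of $\cK_{W^-}$.
\end{theorem}

\begin{proof}
(i) Again we may assume $d=1$. Let $W=W^+=(U+1)(U+4)/2$ be the number of parameters. Each classifier has finitely many discontinuities. Consider the tuples $(w,t_0,\dots,t_W)$ in which all $t_r$ are discontinuities of the classifier with parameters $w$. They form a semialgebraic set with finite fibers over $w$. Its projection to $(t_0,\dots,t_W)$ therefore has dimension at most $W$ and lies in the zero set of a nonzero polynomial $P$ \cite[Section 2.8]{bcr}.

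For large $M$, we have $P(t)\ne0$ whenever $t_0\ge M$ and $t_{r+1}\ge t_r^M$ for all $r$, because the lexicographically leading monomial dominates the others. Take $x_1=M$ and $x_{r+1}=x_r^M$. If a classifier separated $W+1$ disjoint pairs of consecutive points, it would have a discontinuity in each of the corresponding closed intervals. These would satisfy the inequalities above, which is impossible.

(ii) Order $X$ by an injective affine function $t:X\to(0,1)$, and let $g\in\cB(X)$. Scan from the left. At the first pair with $g_r\ne g_{r+1}$, call $x_{r+1}$ a {\em knot} and resume at $x_{r+2}$. The pairs found are disjoint, and every separated pair of consecutive points contains a knot. Hence there are exactly $\nu(g)$ knots, and $g$ is constant on each gap between them.

Let $W^-=b(b-1)\binom b2$ and suppose $\nu(g)\le W^-$. Split $(0,1)$ into at most $b\binom b2$ intervals with at most $b-1$ knots each. Describe an interval by a record of $b$ numbers in $[0,1]$. The first $b-1$ are its knots, padded with ones. The binary digits of the last give the labels on these knots and on the $b$ gaps they determine.

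Assign to each interval its own pair $(i,J)$ with $i\in B_I$ and $1\le I<J\le b$, and store its record as $(\theta_{ik})_{k\in B_J}$. Set all other $\theta_{lk}$ to zero. By Proposition~\ref{pr:ops}(iv), $I$, $J$, and $\bar i$ cost $O(b^{3/2})$ units. After $O(b)$ control units, as in Proposition~\ref{pr:mem}, we can append for $k\in B_K$ the unit
$$z_k:=\rho\Bigl([I=K]\bigl(1-(\bar k-\bar i)^2\bigr)-2b\bigl(1-[I=K]-[J=K]\bigr)+\sum_{l<k}\theta_{lk}z_l\Bigr).$$
Then $z_i=1$, $z_k=\theta_{ik}$ for $k\in B_J$, and all other $z_k$ vanish. The $r$-th entry of the current record is thus the read-out $\sum_{\bar k=r}z_k-[\bar i=r]$. With $O(b)$ more units, we unpack the labels, compare $t$ with the knots, and select the right label. The total is $b^2+O(b^{3/2})$, so we can take $b^2=(1-o(1))U$.
\end{proof}

\begin{corollary}\label{co:arb}
(i) The largest $m$ such that $\cH_{U,d}$ shatters every set of $m$ points is $(1+o(1))U^2$.

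(ii) Let $f$ be uniformly distributed and $U^2/2m\to\alpha\in(0,\infty)$. The infimum over all $m$-point sets $X$ of $\P[\err(f,\cH_{U,d})=0]$ tends to $1$ if $\alpha>1/3$, and to $0$ if $\alpha<1/3$. Moreover,
$$\sup_{|X|=m}\E\err(f,\cH_{U,d})\to\max\Bigl\{0,\ \max_{k=2,3,\dots}\frac k2\Bigl(\frac1{k+1}-\alpha\Bigr)\Bigr\}.$$
\end{corollary}

\begin{proof}
By Theorem~\ref{th:arb}, we may replace $\cH_{U,d}$ by $\cK_W$ with $W=(1+o(1))U^2/2$. The maximum of $\nu$ is $\lfloor m/2\rfloor$, which gives (i). For uniform $f$, the scan above advances by independent steps of mean $3$. Hence $\nu(f)/m\to1/3$ in probability, which gives the threshold in (ii).

The formula rests on the ground-state recursion for a random-field Ising chain (cf.\ \cite{dvp}). Fix $k\ge2$. Charge a label sequence $2$ for each disagreement with $f$ and $k$ for each sign change, and let $V$ be the least charge. Up to a bounded error, $V$ is computed by two running costs $V^+$ and $V^-$, one for each current label, started with difference $k$. At each point, the cost of the label opposite to $f$ grows by $2$, unless it would then exceed the other cost by more than $k$. In that case it is {\em capped} and stays unchanged.

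The difference $V^+-V^-$ is a symmetric walk on $k+1$ states, with uniform stationary distribution. Caps occur with frequency $1/(k+1)$, so $V/m\to k/(k+1)$. Tracing the recursion backward gives an optimal sequence that changes sign only when its current label is capped. The mean time from a cap of one label to the next cap of the other is $(k+1)(k+2)$. This optimal sequence therefore has $(\alpha_k+o(1))m$ sign changes, where $\alpha_k=1/((k+1)(k+2))$. Its error is $\frac k2(\frac1{k+1}-\alpha_k)+o(1)$.

These points and $(1/3,0)$ are the vertices of the stated polygonal curve. Using two adjacent choices on complementary intervals attains the segments between them.

Conversely, let $g\in\cK_W$. A maximal run of $\ell$ consecutive sign changes contributes $\lceil\ell/2\rceil$ to $\nu(g)$. Reversing $\lfloor\ell/2\rfloor$ labels leaves $\ell\bmod2$ of these changes. So $g$ is within distance $W-J$ of a sequence with $J\le W$ sign changes. If $g$ differs from $f$ at $N$ points, then $V\le2N+2(W-J)+kJ\le2N+kW$. This is the lower bound for each $k$.
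\end{proof}

\section{Discussion}
\label{sec:disc}

On moderately separated data, the trade-off described in \cite{ks} is exact for ReLU networks. Up to $U^3/6$ points, the network fits all labels, and in the worst case no rule learns its I/O functions appreciably better than guessing. Beyond this size the learning error falls as $U^3/12n$, while the error on uniformly random labels rises along Shannon's curve. The accuracy is asymptotically the best possible for a class with that many I/O functions.

On arbitrary data the two notions separate. The VC dimension is still cubic, but the guaranteed accuracy is determined by the $U^2/2$ parameters. The proof of Theorem~\ref{th:arb}(i) uses only that the network is semialgebraic. So no choice of depth or piecewise polynomial activation can guarantee asymptotically more than three random labels per parameter.

Our networks have depth proportional to $U$, dense skip connections, and weights of high precision. The results concern what such networks can represent and what can be learned about them, and they say nothing about efficient training. Two questions remain open. When $\log\Delta(X)=sU$ with $0<s<1$, we only know that the guaranteed capacity in low dimension lies between $(1-s)^3U^3/6$ and $U^3/6$, to leading order. We have also not determined the constant under a prescribed bound on depth.

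\end{document}
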